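# Greedy Error Feedback Can Converge to a Strict Saddle from Every Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

EF21 (Richtárik, Sokolov and Fatkhullin, 2021) lets distributed gradient descent use greedy compressors such as Top-$k$ while keeping its $O(1/T)$ rate on smooth nonconvex problems. Gradient descent has a second basic guarantee: from a random start, it almost never converges to a strict saddle. We show that this guarantee does not extend to EF21, however small the stepsize. First, we construct a smooth coercive problem on which EF21 converges to a nondegenerate strict saddle from *every* starting point, including the global minimizers. Second, for every $2\le k<d$, *any* nondegenerate saddle of *any* smooth objective attracts an open set of starting points once the objective is suitably split among the nodes. One splitting works for all small stepsizes, and the attraction survives perturbations of the data. Third, we give an explicit single-node example for Top-1. Finally, we show that with exact initial gradients, local maxima are the only nondegenerate stationary points that cannot be made attracting.

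## 1 Introduction

Large learning models are trained on many machines, with **nonconvex** losses and over **slow communication links**. The standard formulation is

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

where node $i$ holds $f_i$ and sends compressed messages to a master. Error feedback is meant to make the compressed method behave like gradient descent (GD). Measured by the norm of the gradient, EF21 achieves this. However, a small gradient does not distinguish a minimizer from a saddle. In this paper we ask *which* stationary points EF21 finds.

Section 2 gives the background and lists the contributions. Section 3 explains the mechanism and states the theorems. Section 4 treats the variant EF21+, and Section 5 discusses limitations. The theorems are proved in the appendix.

## 2 Background and Motivation

### 2.1 Top-$k$ and EF21

A deterministic map $\mathcal C$ is *contractive* with parameter $\alpha\in(0,1]$ if its residual $R(v)=v-\mathcal C(v)$ satisfies $\|R(v)\|^2\le(1-\alpha)\|v\|^2$. Top-$k$ *sends* the $k$ entries of largest magnitude and *withholds* the others. It has $\alpha=k/d$. We break ties in favor of the lower index, so $R(cv)=cR(v)$ for all real $c$.

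EF21 with stepsize $\gamma$ is the iteration

$$x^{t+1}=x^t-\gamma g^t,\qquad g^t=\frac1n\sum_ig_i^t,\qquad g_i^{t+1}=g_i^t+\mathcal C\big(\nabla f_i(x^{t+1})-g_i^t\big).$$

Richtárik et al. (2021) call the last recursion the *Markov compressor*. Their algorithm uses the *compressed initialization* $g_i^0=\mathcal C(\nabla f_i(x^0))$. They also consider the *exact initialization* $g_i^0=\nabla f_i(x^0)$.

We call the computation of $g_i^t$ round $t$. In terms of the errors $e_i^t=\nabla f_i(x^t)-g_i^t$ and their average $e^t$,

$$x^{t+1}=x^t-\gamma\nabla f(x^t)+\gamma e^t,\qquad e_i^{t+1}=R\big(e_i^t+\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big).\tag{2}$$

Suppose that each $f_i$ is $L_i$-smooth and $f$ is bounded below. Theorem 1 of Richtárik et al. (2021) gives $\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2=O(1/T)$ for every stepsize below a threshold determined by $\alpha$ and the smoothness constants.

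This first-order theory is by now well developed. Richtárik et al. (2024) improved the dependence on the $L_i$. Huang et al. (2022) proved an $\Omega(1/(\alpha T))$ lower bound for zero-respecting methods. Berg Thomsen et al. (2026) studied tight rates in the strongly convex case.

### 2.2 Saddle points: what is known, and what is missing

A stationary point is a *strict saddle* if its Hessian has a negative eigenvalue, and *nondegenerate* if its Hessian is invertible. For $L$-smooth $f\in C^2$ and $\gamma<1/L$, the starting points from which GD converges to a strict saddle form a null set (Lee et al., 2016, 2019). This can fail at special large stepsizes that collapse an open set (Schaeffer and McCalla, 2019). Avoidance has been extended to line searches (Muşat and Boumal, 2025) and to randomized coordinate descent (Chen et al., 2025).

For error feedback, the second-order guarantees we know of all inject noise (Table 1). The closest work is that of Avdiukhin and Yaroslavtsev (2021). They point out that Top-$k$ is not Lipschitz near ties, and they obtain weaker bounds for it than for linear compressors.

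**Table 1.** Known guarantees on nonconvex problems.

| Method | Supports Top-$k$ | Second order | Key limitation |
|---|---|---|---|
| GD (Lee et al., 2016) | no | yes | no compression |
| Compressed SGD (Avdiukhin and Yaroslavtsev, 2021) | yes | yes | injected noise; error resets |
| Power-EF (Chen et al., 2023) | yes | yes | injected noise |
| EF21 (Richtárik et al., 2021, 2024) | yes | no | first order only |

There is good reason to expect that EF21 needs no noise. Its error is only an $O(\gamma)$ fraction of the gradient (Theorem 4), so it discretizes the same gradient flow as GD.

> *Does EF21 with Top-$k$, a random starting point and a small enough stepsize avoid strict saddles? To the best of our knowledge, this has been open even for one node.*

### 2.3 Summary of contributions

**A. A globally attracting saddle.** The answer is no. On a problem in $\mathbb R^3$, EF21 with the compressed initialization converges to a strict saddle from every starting point. No initial distribution and no number of restarts helps.

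**B. Every saddle can be a trap.** For $2\le k<d$, each nondegenerate saddle of each objective attracts an open set under some splitting (1). This includes $k=d-1$, where only one coordinate is withheld.

**C. One node suffices.** We give an explicit analytic function on which single-node EF21 with Top-1 is trapped.

**D. Limits of the phenomenon.** With exact initialization, local maxima never attract. For quadratics, the basin of a saddle lies within angle $O(\gamma)$ of the stable subspace, and this order is attained.

**Table 2.** The constructions in this paper.

| Objective | Nodes | Compressor | Trapped starting points | Theorem |
|---|---|---|---|---|
| built for the given $\gamma$; $d=3$ | $6$ | Top-2 | all of $\mathbb R^3$ | 1 |
| arbitrary | $\ge 3d-2$ | Top-$k$, $2\le k<d$ | an open set, robustly | 2 |
| explicit and analytic; $d=3$ | $1$ | Top-1 | an open set, robustly | 3 |

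## 3 Main Results

### 3.1 The Markov compressor as a controller

We first describe the mechanism informally. Place a saddle at the origin, and let $s$ be an eigenvector of the Hessian with a positive eigenvalue.

**Where a small error matters.** At a point $x=\rho(s+\gamma y)$ with $y\perp s$ bounded, the part of the gradient orthogonal to $s$ has size $O(\gamma\rho)$. The compression error has the same order. Inside this thin cone, the error can overpower the negative curvature, provided that it points the right way.

**How to steer the error.** The vector $y$ changes the compressor input by only $O(\gamma^2\rho)$. But if two entries of the input are nearly tied, this change decides which one is withheld. The error then changes by order $\gamma\rho$, so a tie acts as a relay.

**How to get a clean measurement.** The Markov compressor sees only differences of gradients. It therefore measures the last step, which already contains the errors of all nodes. We use two nodes with nearly opposite Hessians. Their errors cancel in the round before a tie. At the tie they withhold different coordinates, and their errors add up to a restoring push.

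Stabilization by a relay, or by a quantizer whose scale shrinks with the state, is classical in control theory (Utkin, 1977; Brockett and Liberzon, 2000). Our contribution is to show that unmodified EF21 can implement such a controller.

### 3.2 Theory

**Theorem 1.** *There are absolute constants $L_0,\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ there are $L_0$-smooth functions $f_1,\dots,f_6\in C^\infty(\mathbb R^3)$ such that:*

1. *Their average $f$ is coercive and has a stationary point at $0$ with Hessian eigenvalues $-2,1,2$.*
2. *EF21 with Top-2 and the compressed initialization converges to $0$ from every $x^0\in\mathbb R^3$.*
3. *With the exact initialization, it converges to $0$ whenever $|x_3^0|\ge2$.*

Since $L_0$ does not depend on $\gamma$, all small $\gamma$ are admissible in the EF21 theory. The rescaling $f_i\mapsto a^2f_i(\cdot/a)$ preserves smoothness constants and rescales trajectories. It can make the gap $f(0)-\inf f$ as large as we like, or the exceptional slab in part 3 as thin as we like.

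The next two theorems fix the problem before the stepsize, and they tolerate perturbations.

**Definition.** A nondegenerate stationary point $x^\star$ of $f$ is a *robust trap* at stepsize $\gamma$ if there are a nonempty open set $U$ and $\varepsilon>0$ with the following property. Let $\tilde f_i$ be any $C^2$ functions whose gradients and Hessians are within $\varepsilon$ of those of $f_i$ on the unit ball around $x^\star$. Then EF21 on $(\tilde f_i)$ converges linearly, from every $x^0\in U$, to the stationary point of $\frac1n\sum_i\tilde f_i$ nearest to $x^\star$.

For small $\varepsilon$, this point has the same Hessian signature as $x^\star$.

**Theorem 2.** *Let $2\le k<d$ and $n\ge3d-2$. Let $x^\star$ be a nondegenerate stationary point of $f\in C^2(\mathbb R^d)$ that is not a local maximum. There are symmetric matrices $A_1,\dots,A_n$ with zero sum such that, for*

$$f_i(x)=f(x)+\tfrac12\langle x-x^\star,A_i(x-x^\star)\rangle,$$

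*the point $x^\star$ is a robust trap for EF21 with Top-$k$. This holds for all sufficiently small $\gamma$ and under either initialization.*

If $f$ is $L$-smooth and bounded below, these $f_i$ satisfy the assumptions of the EF21 theory.

**Theorem 3.** *Let $n=1$ and*

$$f(x)=\cos(x_1+3x_2-6x_3)+\frac1{500}\Big(\|x\|^2-\frac{(6x_1+4x_2+3x_3)^2}{122}\Big),\qquad x\in\mathbb R^3.$$

*The origin is a nondegenerate strict saddle. It is a robust trap for EF21 with Top-1, for all sufficiently small $\gamma$ and under either initialization.*

The Hessian eigenvalues here are $0.002$, $0.004$ and $-45.996$. The iterates travel along the crest of the cosine without falling off.

**Theorem 4.** *Let $\mathcal C$ be deterministic and contractive, let each $f_i$ be $L_i$-smooth, and use the exact initialization. Put $\bar L=\frac1n\sum_iL_i$ and $\theta=1-\sqrt{1-\alpha}$. Suppose that $\kappa:=4\gamma\bar L/\theta\le\frac12$. Then:*

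1. *$\|e^t\|\le\kappa\|\nabla f(x^t)\|$ for all $t$.*
2. *EF21 does not converge to a local maximum unless it starts there.*
3. *Let $f(x)=\frac12\langle x,Hx\rangle$ with $H$ invertible, and let $\Pi_+,\Pi_-$ project onto its positive and negative eigenspaces. If $\eta:=2\kappa\|H\|\|H^{-1}\|\le1$ and $x^t\to0$, then $\|\Pi_-x^0\|\le\eta\|\Pi_+x^0\|$.*

Take $L$-smooth $f\in C^2$, $2\le k<d$ and the exact initialization. Theorems 2 and 4 then give a complete characterization: **a nondegenerate stationary point can be made a trap for all small stepsizes if and only if it is not a local maximum.**

For quadratic $f$, the proof of Theorem 2 traps the whole cone $\{\rho(s+\gamma y):\rho>0,\ y\perp s,\ \|y\|<1\}$, where $\|s\|=1$. Hence the order $\eta=O(\gamma)$ in part 3 is sharp.

## 4 Relationship to EF21+

In EF21+ (Richtárik et al., 2021), a node uses $\mathcal C(\nabla f_i(x^{t+1}))$ whenever its error is smaller than that of the Markov compressor. This safeguard does not remove the traps.

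**Corollary 5.** *Theorems 2 and 3 hold for EF21+.*

*Proof.* We use the notation of Appendices C and D. Consider a relay node in Theorem 2, or the single node in Theorem 3. Up to a signed permutation, its gradient is a fixed nonzero multiple of $\rho_t(p+O(\gamma))$, and $p$ has no zero entry. Plain compression loses $d-k$ entries of order $\rho_t$.

In every round $t\ge1$, the Markov error consists, up to $O(\gamma\rho_t)$, of a proper subset of these entries. So these nodes always choose the Markov compressor. For the other nodes, the proof uses only upper bounds on error norms, and EF21+ preserves these. ∎

## 5 Limitations

The functions in Theorem 1 depend on $\gamma$ and use exact cancellations. Part 2 also uses large initial compression errors. In Theorems 2 and 3, the basin and the tolerated perturbation shrink with $\gamma$. We do not prove Theorem 2 for $k=1$. We make no claim about randomized compressors, stochastic gradients, or how often traps occur in practice.

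## References

- D. Avdiukhin, G. Yaroslavtsev. Escaping saddle points with compressed SGD. arXiv:2105.10090, 2021.
- D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- R. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control*, 2000.
- S. Chen, Z. Li, Y. Chi. Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression. arXiv:2310.19059, 2023.
- Z. Chen, Y. Li, Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.
- L. Gąsieniec, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, T. Radzik. Bamboo garden trimming problem. *SOFSEM*, 2017.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
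- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Programming*, 2019.
- A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203, 2021.
- P. Richtárik, E. Gasanov, K. Burlachenko. Error feedback reloaded: From quadratic to arithmetic mean of smoothness constants. arXiv:2402.10774, 2024.
- H. Schaeffer, S. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753, 2019.
- V. Utkin. Variable structure systems with sliding modes. *IEEE Trans. Automatic Control*, 1977.

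# Appendix

We write $\delta_1,\dots,\delta_d$ for the standard basis. Constants in $O(\cdot)$ never depend on $\gamma$, on $t$ or on the scale $\rho_t$. In the proofs of Theorems 1–3, $\gamma$ is taken small after all constants have been fixed.

## A Three Lemmas for Theorems 2 and 3

### A.1 Dynamics near a stable direction

Let $H_1,\dots,H_n$ be symmetric with invertible average $H$. Let $Hs=\mu s$ with $\mu>0$ and $s\ne0$, and let $\Pi$ project onto $s^\perp$. Define

$$x^t=\rho_t(s+\gamma y^t)\ \text{ with } y^t\perp s,\qquad z_i^t=\frac{e_i^t}{\gamma\rho_t},\qquad z^t=\frac1n\sum_iz_i^t,\qquad h_i^{t+1}=\frac{\nabla f_i(x^{t+1})-g_i^t}{\gamma\rho_t}.$$

Thus $h_i^{t+1}$ is the normalized compressor input. We consider any functions satisfying

$$\nabla f(0)=0,\qquad\|\nabla f_i(0)\|\le\gamma^2\rho_0,\qquad\|\nabla^2f_i(x)-H_i\|\le\gamma^2\ \text{ for }\|x\|\le2\rho_0\|s\|.\tag{3}$$

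**Lemma 1.** *Fix $B$. Assume (3), $0<\rho_t\le\rho_0$ and $\|y^t\|,\|z^t\|\le B$. Then, for small $\gamma$,*

$$\rho_{t+1}/\rho_t=1-\gamma\mu+O(\gamma^2),\tag{4}$$

$$y^{t+1}=y^t+\gamma\big((\mu I-H)y^t+\Pi z^t\big)+O(\gamma^2),\tag{5}$$

$$h_i^{t+1}=z_i^t-\mu H_is-\gamma H_i(Hy^t-z^t)+O(\gamma^2),\qquad z_i^{t+1}=\frac{\rho_t}{\rho_{t+1}}R(h_i^{t+1}).\tag{6}$$

*The constants depend only on $B$, $s$ and the $H_i$.*

*Proof.* By (3), $g^t=\nabla f(x^t)-e^t=\rho_t\big(\mu s+\gamma(Hy^t-z^t)+O(\gamma^2)\big)$. Projecting $x^{t+1}=x^t-\gamma g^t$ onto $s$ and $s^\perp$ gives (4) and (5). Also, $\nabla f_i(x^{t+1})-\nabla f_i(x^t)=-\gamma H_ig^t+O(\gamma^3\rho_t)$. Substituting this in (2) gives (6). ∎

### A.2 Robustness

**Lemma 2.** *Let $f_i\in C^2$ have $\nabla f_i(0)=0$ and $\nabla^2f_i(0)=H_i$. Fix $\gamma$ and a nonempty open set $\mathcal Y\subset s^\perp$. Suppose that EF21 converges linearly to $0$ for every $\rho_0>0$, every $y^0\in\mathcal Y$ and all functions satisfying (3). Then $0$ is a robust trap.*

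*Proof.* Choose $\bar\rho$ so small that $5\bar\rho\|s\|\le1$ and $\|\nabla^2f_i-H_i\|\le\gamma^2/2$ on the ball of radius $5\bar\rho\|s\|$. Take $\bar y\in\mathcal Y$, and let $U$ be a sufficiently small ball around $\bar\rho(s+\gamma\bar y)$.

Since $H$ is invertible, an $\varepsilon$-perturbation has a unique stationary point near $0$, at distance $O(\varepsilon)$. Move the origin there. For small $\varepsilon$, every point of $U$ then has $\rho_0\in(\bar\rho/2,2\bar\rho)$ and $y^0\in\mathcal Y$, and (3) holds. ∎

### A.3 An idealized schedule

Fix positive rates $p_1,\dots,p_d$. Each coordinate $l$ has an age $a_l\in\{0,1,\dots,\infty\}$ and a height $a_lp_l$. In each round $t\ge1$, all ages increase by one. The $k$ highest coordinates are then sent, and their ages are reset to zero. Infinite heights are ranked by rate, and ties are broken arbitrarily. For $k=1$ this is the greedy rule for bamboo garden trimming (Gąsieniec et al., 2017).

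There are two possible starts. In round $0$, either all coordinates are sent, or the $k$ of largest rate are sent and the others get age $\infty$. Let $\zeta^t$ be the vector of heights after round $t$.

A round is *null* if it sends both coordinates 1 and 2. It is a *tie round* if it follows a null round and sends exactly one of them.

Let $2\le k<d$ and $M=4d^{3/2}$. Choose an even $N$ with $N/2-4d-4dM\ge1$. Choose

$$p_1=p_2=1,\qquad p_3\in(\tfrac12,1),\qquad p_4,\dots,p_{k+1}\in(1,2),\qquad p_{k+2},\dots,p_d\in\big(0,\tfrac1{2N+2}\big),$$

with $p_2,\dots,p_d$ linearly independent over $\mathbb Q$. Coordinates $l\ge k+2$ are called *slow*.

**Lemma 3.** *For either start:*

*(a) Finite entries of $\zeta^t$ are at most $M$, and all entries are finite for $t\ge d$.*

*(b) Any two finite heights compared in a round differ by at least a fixed positive constant, except for coordinates 1 and 2 at equal ages. Any two runs agree at each time up to exchanging these two coordinates.*

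*(c) Among any $N$ consecutive rounds, at least $N/2-4d$ are tie rounds, and at most $4d$ are neither null nor tie rounds.*

*Proof.* (a) Infinite heights are sent first, and finite ages are at most $d$ up to round $d$. Afterwards, $\|\zeta^{t+1}\|\le(1-\frac1{2d})(\|\zeta^t\|+\|p\|)$. This preserves the bound $\|\zeta^t\|\le2d\|p\|\le M$.

(b) By (a), only finitely many age vectors occur. Rational independence excludes all other equalities. The rule is symmetric in coordinates 1 and 2, and the two outcomes of a tie differ by their exchange.

(c) Call round $t$ *quiet* if $t>d$ and it sends no slow coordinate. A slow coordinate sent after round $d$ must beat one of the first $k+1$ coordinates. Its height then exceeds $\frac12$, so its age exceeds $N+1$. Hence any $N+1$ consecutive rounds contain at most $2d$ rounds that are not quiet.

Call $t$ *good* if $t-1$ and $t$ are quiet. All but at most $4d$ of any $N$ consecutive rounds are good. A quiet round withholds exactly one of the first $k+1$ coordinates. So for good $t$ there are two cases.

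- If round $t-1$ withheld coordinate 3, its height now exceeds $1$. Round $t$ withholds coordinate 1 or 2 and is a tie round.
- Otherwise coordinate 3 has height $p_3$, the lowest of the first $k+1$. Round $t$ withholds it and is null.

Thus one of any two consecutive good rounds is a tie round. Splitting the $N$ rounds into pairs finishes the proof. ∎

## B Proof of Theorem 1

Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[0,1]$, vanishes on $[1.05,\infty)$ and is nonincreasing in between. Choose $1<b_1<b_2<1.05$ and $A>0$ such that $b+A\chi'(b)\le0$ on $[b_1,b_2]$. Put $r=\gamma^2$, $J=96/\gamma$ and

$$w(a,b)=a^2+A\chi(b)(1-\chi(a)),\qquad q(x)=x_3(x_1+x_2)+\tfrac38x_3^2,\qquad\varphi(x)=(x_1-x_2)^2\prod_{l=1}^3\chi(x_l/r).$$

The six functions are

$$\begin{aligned}
f_1&=q+\varphi, & f_2&=-q+\varphi,\\
f_3&=6w(x_1,x_3)+3x_3^2-\tfrac J4x_3+\log\cosh x_3, & f_4&=6w(x_2,x_3),\\
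f_5&=J(x_1+3x_2+x_3)-\log\cosh x_3, & f_6&=-J(x_1+3x_2+\tfrac34x_3)-8\varphi.
\end{aligned}$$

Their Hessians are bounded independently of $r$ and $J$. Their average is $f=F-\varphi$, where

$$F(x)=\tfrac12x_3^2+w(x_1,x_3)+w(x_2,x_3).$$

The function $\varphi$ is supported in the cube $\mathcal Q=[-1.05r,1.05r]^3$. Thus $f$ is coercive, and it equals $\frac12x_3^2+2x_1x_2$ near $0$. This proves part 1. Nodes 3 and 4 depend on two variables each, so their errors are always zero.

For small $\gamma$, a step $x^+=x-\gamma\nabla F(x)$ preserves the sign of $x_3$ and satisfies

$$|x_l^+|\le(1-2\gamma)|x_l|\quad(l=1,2),\qquad|x_3^+|\ge(1-\gamma)|x_3|.\tag{7}$$

Call a state *balanced* if $e_1=-e_2$ and all other errors vanish. The exact initialization is balanced.

**STEP 1. The compressed initialization gives a balanced state with $|x_3|\ge2$ at time 2.**

In round 0, node 6 withholds coordinate 3. Node 5 has gradient $(J,3J,J-\tanh x_3^0)$. It withholds coordinate 3 if $x_3^0\ge0$, and coordinate 1 otherwise. The errors of nodes 1 and 2 cancel if $x^0\notin\mathcal Q$, and are $O(r)$ if $x^0\in\mathcal Q$. Hence, uniformly in $x^0$,

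$$x^1=x^0-\gamma\nabla F(x^0)+O(\gamma)+\begin{cases}(0,0,4)&\text{if }x_3^0\ge0,\\(16,0,-12)&\text{if }x_3^0<0.\end{cases}$$

In both cases $|x_3^1|\ge3$. From round 1 on, the input of node 5 has at most two nonzero entries, so its error vanishes. If $x^0\notin\mathcal Q$, the states at times 1 and 2 are balanced, and the claim follows from (7).

Suppose that $x^0\in\mathcal Q$. The inputs of nodes 1 and 2 in round 1 are $\pm(4,4,3)+O(\gamma)$ or $\pm(-12,-12,7)+O(\gamma)$. Both nodes withhold coordinate 3. Node 6 is left with one entry of size $O(r)$. Therefore $x^2=x^1+O(\gamma)$.

In round 2, node 6 clears its error. Nodes 1 and 2 both send coordinate 3, and their other input entries are exact opposites. The state is again balanced.

**STEP 2. From a balanced state with $|x_3|\ge2$, the iterates approach $\mathcal Q$ along the third axis.**

Since $R$ is odd, the state stays balanced until the iterates enter $\mathcal Q$. Until then, EF21 is exactly GD on $F$.

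Let $m=\max(|x_1|,|x_2|)$. While $m\ge2$, the value $|x_3|$ cannot decrease when it lies in $[b_1,b_2]$. By (7), it cannot jump over this interval. So $|x_3|\ge1$ at the first time that $m<2$.

By (7), the ratio $m/|x_3|^2$ never increases, so $m\le2|x_3|^2$ from then on. Once $m\le1$, each step multiplies $x_3$ by $1-\gamma$. Let $t_1$ be the first time in this phase with $|x_3|\le2r$. From $t_1$ until entry into $\mathcal Q$, which takes order $1/\gamma$ rounds, we have $m\le4\gamma^2|x_3|$.

**STEP 3. The two-round cycle.**

For $t\ge t_1$, write

$$\rho=x_3,\qquad x_1-x_2=\gamma\rho D,\qquad x_1+x_2=\gamma\rho E,\qquad e_i=\gamma\rho z_i,\qquad e=\gamma\rho z.$$

Let $\nu=\delta_1-\delta_2$ and $c=\chi(\rho/r)$. In Steps 3 and 4 we show by induction that $|D|\le\frac1{19}$, $|E|\le1$ and $\|z\|\le1$. Under these bounds, (2) gives $\rho^+/\rho=1-\gamma+O(\gamma^2)$ and

$$(x_1-x_2)^+-(x_1-x_2)=\gamma^2\rho\big((4c-2)D+\langle\nu,z\rangle\big),\tag{8}$$

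$$D^+=D+\gamma\big((4c-1)D+\langle\nu,z\rangle\big)+O(\gamma^2),\qquad E^+=E+\gamma\big(\langle\delta_1+\delta_2,z\rangle-E\big)+O(\gamma^2).\tag{9}$$

In one step, $\nabla q$ changes by $-\gamma\rho\big((1,1,\frac34)+O(\gamma)\big)$. Moreover, $\nabla\varphi=2c(x_1-x_2)\nu+O(\gamma^2|\rho|)\delta_3$, and $c$ changes by $O(\gamma)$. So $\nabla\varphi$ changes by $O(\gamma^2|\rho|)$. Contractivity then gives $z_6=O(\gamma)$.

At time $t_1$, the vector $z_1=-z_2$ has at most one nonzero entry. While this entry is withheld, it moves monotonically by at least $0.7$ per round and must stay in $[-1.1,1.1]$. It is therefore sent within five rounds, well before entry into $\mathcal Q$.

From then on, the two nodes alternate in the same phase between two kinds of rounds. Up to $O(\gamma)$, these are as follows.

| Round | Input magnitudes | Resulting $z_1$ | Resulting $z_2$ |
|---|---|---|---|
| null | $(2,1,\frac34)$ or $(1,2,\frac34)$ | $-\frac34\delta_3$ | $\frac34\delta_3$ |
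| tie | $(1,1,\frac32)$ | $-\delta_1$ or $-\delta_2$ | $\delta_1$ or $\delta_2$ |

Thus $z=O(\gamma)$ after a null round, and $z\in\{0,\pm\nu/6\}+O(\gamma)$ after a tie round. This preserves the bound on $z$ and, by (9), the bound on $E$.

**STEP 4. The ties control $D$.**

At entry into $\mathcal Q$ we have $D=O(\gamma)$. Within $0.05/\gamma$ further rounds, $|\rho|\le r$. By (9), each of these rounds changes $D$ by at most $\gamma/2$. So $|D|\le\frac1{40}+O(\gamma)$ when $|\rho|\le r$ first holds, and $c=1$ from then on.

Before a tie round, both nodes have zero error in coordinates 1 and 2, and $z=O(\gamma)$. Also, $\langle\nu,\nabla q\rangle\equiv0$ and $\langle\nu,\nabla\varphi\rangle=4(x_1-x_2)$. By (8), at both nodes the first input entry minus the second, divided by $\gamma\rho$, equals $8\gamma D+O(\gamma^2)$.

Suppose that $D\ge\frac1{40}$. The two normalized entries of node 1 are near $-1$, so it withholds the first. Those of node 2 are near $+1$, so it withholds the second. Hence $z=-\nu/6+O(\gamma)$. The case $D\le-\frac1{40}$ is symmetric.

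If $\frac1{30}\le|D|\le\frac1{20}$, then by (9) two rounds change $|D|$ by $\gamma(6|D|-\frac13)+O(\gamma^2)<0$. If $|D|<\frac1{30}$, they change it by $O(\gamma)$. So $|D|\le\frac1{20}+O(\gamma)$ forever, which closes the induction.

It follows that $\rho\to0$ and $x^t\to0$. This proves parts 2 and 3. ∎

## C Proof of Theorem 2

Take $x^\star=0$ and $H=\nabla^2f(0)$. Since $0$ is nondegenerate and not a local maximum, there is a unit vector $s$ with $Hs=\mu s$ and $\mu>0$. We construct matrices $H_i$ with average $H$ and set $A_i=H_i-H$. By Lemma 2, it suffices to prove linear convergence under (3) when $\|y^0\|<1$.

**STEP 1. The splitting.**

The vectors $\pm\delta_l\pm\delta_{l'}$ with $l\ne l'$ span $\mathbb R^d$. Choose $\nu_1,\dots,\nu_{d-1}$ among them so that the vectors $\Pi\nu_j$ form a basis of $s^\perp$. Then for some $c>0$,

$$\sum_j|\langle\nu_j,y\rangle|\ge c\|y\|\qquad\text{for all }y\perp s.\tag{10}$$

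Let $Q_j$ be a signed permutation matrix with $Q_j(\delta_1-\delta_2)=\nu_j$. Put $v_j=-H^{-1}\Pi\nu_j$, and take $p,M,N$ from Section A.3. Choose symmetric matrices $P_j,S_j$ with

$$P_js=-Q_jp/\mu,\qquad P_j\nu_j=0,\qquad S_js=0,\qquad S_j\nu_j=v_j.$$

They exist because $s$ and $\nu_j$ are linearly independent, and the symmetry conditions $\langle\nu_j,Q_jp\rangle=0$ and $\langle s,v_j\rangle=0$ hold.

For each $j$ we use two *relay nodes* $j+$ and $j-$, with

$$H_{j\pm}=S_j\pm KP_j.$$

The gain $K$ is chosen in Step 2.

The remaining nodes are *carriers*, and there are at least $d$ of them. For $i<d$, take any symmetric $H_i$ with $H_is=n\mu s_i\delta_i$. Put

$$H_d=nH-\sum_{i<d}H_i-2\sum_jS_j,$$

so that $H_ds=n\mu s_d\delta_d$. Any further carriers get $H_i=0$. The average of all the matrices is $H$, and the carriers do not depend on $K$.

**STEP 2. The structure of the error.**

We claim that there is a constant $C$, *independent of $K$ and $Y$*, with the following property. Fix any $K>0$ and $Y\ge1$, and let $\gamma$ be small. As long as $\|y^t\|\le2Y+1$, each relay node follows a run $\zeta_{j\pm}$ of the schedule, with coordinates relabeled by $Q_j$, and

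$$z^t=\frac Kn\sum_j\sigma_j^t\nu_j+w^t,\qquad\|w^t\|\le C,\qquad\sigma_j^t:=(\zeta^t_{j+})_1-(\zeta^t_{j-})_1.\tag{11}$$

We argue by induction on $t$. Since $|\sigma_j^t|\le M$, (11) bounds $z^t$, so Lemma 1 applies to the next step.

*Carriers.* The vector $H_is$ has at most one nonzero entry. Hence $\|z_i^0\|\le\|H_i\|+1$ under either initialization. By (6), for small $\gamma$,

$$\|z_i^{t+1}\|\le\big(1-\tfrac1{3d}\big)\big(\|z_i^t\|+\mu\|H_i\|+1\big).$$

So the carrier errors are bounded independently of $K$ and $Y$.

*Relay coordinates that have been sent.* Sending a coordinate resets its error exactly to zero. By (6), each round then adds the corresponding entry of $\pm KQ_jp+O(\gamma)$ and rescales by $1+O(\gamma)$. Finite ages are bounded. So the input magnitude is $K$ times the idealized height, up to $O(\gamma)$.

*Relay coordinates that have never been sent.* Here the estimate is zero, so $z_{j\pm}^t$ agrees on these coordinates with

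$$\frac{\nabla f_{j\pm}(x^t)}{\gamma\rho_t}=\mp\frac K{\gamma\mu}Q_jp+(S_j\pm KP_j)y^t+O(\gamma).$$

These entries have order $1/\gamma$ and are ranked by their rates. They occur only for $t<d$, when $\|y^t\|\le2$ and $\rho_t\ge\rho_0/2$.

By the gap in Lemma 3(b), Top-$k$ therefore makes a choice allowed by the schedule. The two runs of a pair agree up to exchanging coordinates 1 and 2. Hence $z_{j+}^t+z_{j-}^t$ equals $K\sigma_j^t\nu_j+O(\gamma)$, plus the restriction of $2S_jy^t$ to the coordinates never sent. This last term has norm at most $4\|S_j\|$. For small $\gamma$, the $O(\gamma)$ term has norm at most $1$. This proves the claim.

We now fix the constants, in this order:

$$C'=1+C\max_j\|v_j\|,\qquad Y=\max\Big\{1,\frac{2dNC'+1}c\Big\},\qquad\frac Kn=N\big(8\|H\|Y^2+2CY\big)+1.$$

**STEP 3. Tie rounds measure $y$.**

Consider a window of $N$ rounds starting at a multiple $T$ of $N$. Put $y=y^T$ and suppose that $\|y\|\le2Y$. Throughout the window, $y^t=y+O(\gamma)$.

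In null rounds all $\sigma_j^t$ vanish. Let $t$ be a tie round. The previous round was null, so $z^{t-1}=w^{t-1}$, and $z_{j\pm}^{t-1}$ vanishes on the support of $\nu_j$. Since $H_{j\pm}\nu_j=v_j\perp s$, equation (6) gives

$$\langle\nu_j,h_{j\pm}^t\rangle=-\gamma\langle v_j,Hy-w^{t-1}\rangle+O(\gamma^2)=\gamma\big(\langle\nu_j,y\rangle+\langle v_j,w^{t-1}\rangle\big)+O(\gamma^2).$$

Suppose that $\langle\nu_j,y\rangle>C'$, so that this quantity is positive. The first two entries of $Q_j^\top h^t_{j+}$ are near $K$, so node $j+$ withholds the second. Those of $Q_j^\top h^t_{j-}$ are near $-K$, so node $j-$ withholds the first. Hence $\sigma_j^t=-1$. In the same way, $\sigma_j^t=1$ if $\langle\nu_j,y\rangle<-C'$.

Since $|\sigma_j^t|\le1$ in tie rounds, every tie round satisfies

$$\sigma_j^t\langle\nu_j,y\rangle\le-|\langle\nu_j,y\rangle|+2C'.$$

The rounds that are neither null nor tie rounds have $|\sigma_j^t|\le M$. By Lemma 3(c) and the choice of $N$,

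$$\sum_{t=T}^{T+N-1}\sigma_j^t\langle\nu_j,y\rangle\le-|\langle\nu_j,y\rangle|+2NC'.\tag{12}$$

**COMBINING THE STEPS.**

Equations (5), (10), (11) and (12) give

$$\|y^{T+N}\|^2-\|y\|^2\le2\gamma\Big[N\big(2\|H\|\|y\|^2+C\|y\|\big)-\frac Kn\big(c\|y\|-2dNC'\big)\Big]+O(\gamma^2).$$

If $Y\le\|y\|\le2Y$, the bracket is at most $-1$, so the norm decreases. If $\|y\|<Y$, then $\|y^{T+N}\|\le Y+O(\gamma)\le2Y$.

By induction over windows, $\|y^t\|\le2Y+1$ for all $t$. By (4), $\|x^t\|\le2\rho_0(1-\gamma\mu/2)^t$. ∎

## D Proof of Theorem 3

Let $p=(6,4,3)$, $u=(-1,-3,6)$ and $\mu=1/500$. Then $p\perp u$, $\|p\|^2=61$, $\|u\|^2=46$, and

$$H=\nabla^2f(0)=-uu^\top+\mu\big(2I-pp^\top/61\big).$$

Let $v$ be a unit vector orthogonal to $p$ and $u$. The eigenvalues of $H$ on $p,v,u$ are $\mu,2\mu,-\lambda$, where $\lambda=46-2\mu$.

We work under (3) with $s=-p/\mu^2$, so that $-\mu Hs=p$. Put

$$W_t=\langle u,Hy^t\rangle,\qquad V_t=\langle v,Hy^t\rangle,\qquad m_t=\langle u,z^t\rangle.$$

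Lemma 1 gives, up to $O(\gamma^2)$,

$$W_{t+1}=W_t+\gamma\big((\mu+\lambda)W_t-\lambda m_t\big),\qquad V_{t+1}=V_t+\gamma\mu\big(2\langle v,z^t\rangle-V_t\big),\tag{13}$$

$$h^{t+1}=z^t+p+\gamma\big((W_t-m_t)u+\xi_t\big),\qquad z^{t+1}=(1+\gamma\mu)R(h^{t+1}),\tag{14}$$

where $\|\xi_t\|\le2\mu\|Hy^t-z^t\|$.

**STEP 1. Two loops.**

All values of $z$ below hold up to $O(\gamma)$. From $z=(6,8,0)$ the next input is $(12,12,3)$, which is a tie. Sending coordinate 2 starts the *short loop*, and sending coordinate 1 starts the *long loop*. All other decisions in these loops have a margin of at least $1-O(\gamma)$.

| Loop | Successive values of $z$ | Values of $m$ | Sum of $m$ |
|---|---|---|---|
| short | $(12,0,3),\ (0,4,6),\ (6,8,0)$ | $6,\ 24,\ -30$ | $0$ |
| long | $(0,12,3),\ (6,0,6),\ (0,4,9),\ (6,8,0)$ | $-18,\ 30,\ 42,\ -30$ | $24$ |

Each loop resets every coordinate, so the $O(\gamma)$ deviations do not accumulate. Along the loops $\|z\|<12.4$, so (13) preserves $|V|\le26$. If also $|W|\le4$, then $\|Hy-z\|\le40$ and $\|\xi\|\le80\mu$.

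**STEP 2. How the tie is decided.**

Suppose that a loop ends in round $t$. Coordinate 1 was last sent in round $t-1$, and coordinate 2 in round $t-2$. Summing (14) over the rounds since then gives

$$\frac{h_1^{t+1}-h_2^{t+1}}\gamma=7W_t-3m_{t-2}-2m_{t-1}-2m_t+\omega.$$

Here $|\omega|\le5\cdot80\mu+6\mu+O(\gamma)<1$, where the term $6\mu$ comes from the factors $1+\gamma\mu$.

The right side equals $7W_t-6$ after a short loop and $7W_t-114$ after a long loop, up to an error smaller than $1$. The next loop is long if this quantity is positive and short if it is negative. In particular, while $|W|\le4$, a long loop is always followed by a short one.

**STEP 3. An invariant interval.**

Observe $W$ at the ends of short loops. Consecutive observations differ by $O(\gamma)$.

- If $0.5\le W\le0.6$, the next loop is short. By (13), $W$ changes by $3\gamma(\mu+\lambda)W+O(\gamma^2)>0$.
- If $2\le W\le3$, a long loop and a short loop follow. Then $W$ changes by $\gamma\big(7(\mu+\lambda)W-24\lambda\big)+O(\gamma^2)<0$.

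So the observations never leave $[0.5,3]$ once they are in it.

Suppose that the method reaches $z=(6,8,0)$ with $0.9\le W\le2.1$ and $|V|\le2$. Whichever way the first tie is decided, a short loop ends within seven rounds. Hence $y^t$ and $z^t$ stay bounded forever, and (4) gives linear convergence to $0$.

**STEP 4. Initialization.**

Let $\mathcal Y_0=\{y\perp s:1<\langle u,Hy\rangle<2,\ |\langle v,Hy\rangle|<1\}$. Under the exact initialization, $z$ runs through

$$0,\quad(0,4,3),\quad(6,0,6),\quad(0,4,9),\quad(6,8,0).$$

So every $y^0\in\mathcal Y_0$ is trapped.

Under the compressed initialization, $\nabla f(x^t)=-(\rho_0/\mu)(p+O(\gamma))$ for $t\le2$. Rounds $0,1,2$ send coordinates $1,2,3$, in this order. The first two steps are $(\gamma\rho_0/\mu)(6,0,0)$ and $(\gamma\rho_0/\mu)(6,4,0)$, up to $O(\gamma^2\rho_0)$. Therefore, up to $O(\gamma)$,

$$y^2=y^0+\frac{\Pi(12,4,0)}\mu,\qquad z^2=\frac1\mu\Big([H(12,4,0)]_1,\ [H(6,4,0)]_2,\ 0\Big).$$

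The first two entries of $z^2$ are within $30$ of $-12000$ and $-27000$. Rounds $3,4,5$ thus send coordinates $2,1,3$, giving $z^4=(0,4,6)$ and $z^5=(6,8,0)$. Since $y^5=y^2+O(\gamma)$, every $y^0\in\mathcal Y_0-\Pi(12,4,0)/\mu$ is trapped.

In both cases, Lemma 2 completes the proof. ∎

## E Proof of Theorem 4

**Part 1.** Let $E_t=\frac1n\sum_i\|e_i^t\|$ and $G_t=\|\nabla f(x^t)\|$. We show that $E_t\le\kappa G_t$, which holds at $t=0$. If it holds at time $t$, then $\|g^t\|\le\frac32G_t$. Since $\frac32\gamma\bar L=\frac38\kappa\theta$, equation (2) and smoothness give

$$E_{t+1}\le(1-\theta)\big(\kappa+\tfrac38\kappa\theta\big)G_t\le\kappa\big(1-\tfrac58\theta\big)G_t,\qquad G_{t+1}\ge\big(1-\tfrac3{16}\theta\big)G_t.$$

Hence $E_{t+1}\le\kappa G_{t+1}$.

**Part 2.** If $G_0=0$, the method never moves. Otherwise $G_t>0$ for all $t$, by the last display. Since $\gamma\bar L\le1$,

$$f(x^{t+1})\le f(x^t)-\gamma\langle\nabla f(x^t),g^t\rangle+\tfrac\gamma2\|g^t\|^2=f(x^t)-\tfrac\gamma2G_t^2+\tfrac\gamma2\|e^t\|^2<f(x^t).$$

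The limit of a sequence with strictly decreasing values is not a local maximum.

**Part 3.** Let $\lambda=1/\|H^{-1}\|$ and $\Phi(x)=\|\Pi_-x\|-\eta\|\Pi_+x\|$. We have $x^{t+1}=(I-\gamma H)x^t+\gamma e^t$, with $\|e^t\|\le\kappa\|H\|\|x^t\|$ and $\gamma\|H\|\le1$. Therefore

$$\Phi(x^{t+1})-\Phi(x^t)\ge\gamma\lambda\big(\|\Pi_-x^t\|+\eta\|\Pi_+x^t\|\big)-2\gamma\kappa\|H\|\|x^t\|\ge\gamma\big(\lambda\eta-2\kappa\|H\|\big)\|x^t\|=0.$$

If $x^t\to0$, then $\Phi(x^0)\le\lim_t\Phi(x^t)=0$. ∎
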